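# Tractability of Distributionally Robust Two-stage Linear Programs with Random Recourse and ∞-Wasserstein Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a two-stage stochastic program, randomness may enter the costs, the right-hand sides and the recourse matrix at the same time. For continuous parameters and an ∞-Wasserstein ambiguity set, Xie (2019) gave sufficient conditions, all with fixed recourse, under which the worst-case expected cost has a tractable exact reformulation. This paper gives a necessary and sufficient condition and allows random recourse. We consider linear second-stage problems with bounded decisions, whose data are affine in parameters with unrestricted support. Fix a semialgebraic reference norm and the way the parameters enter, and let the rest of the problem be arbitrary. If the perturbations are *piecewise rectangular*, then the worst-case expected cost can be evaluated in polynomial time and has an exact convex reformulation. Otherwise, evaluating it is NP-hard and, unconditionally, no polynomial-size semidefinite reformulation exists. We then classify the weighted entrywise $L_p$ distances. Under the $L_1$ distance with a rank-one weight matrix, the worst-case expected cost is given by a polynomial-size linear program, even if every second-stage coefficient is random. For every fixed weight matrix of higher rank, evaluation is NP-hard. In that case, the smallest linear program that is accurate up to a factor $1+\epsilon$ in the radius has worst-case size $\epsilon^{-\Theta(r)}$, up to a polynomial in the input size, where $r$ is the tropical rank of the weights.

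**Key words:** Distributionally Robust, Two-stage, Random Recourse, Reformulation, Complexity Dichotomy.

## 1. Introduction

### 1.1. Setting

We study the distributionally robust two-stage stochastic program (DRTSP)

$$\min_{x\in\mathcal X}\ c^\top x+\mathcal Z(x),\qquad \mathcal Z(x)=\sup_{\mathbb P\in\mathcal P}\mathbb E_{\mathbb P}[Z(x,\tilde\xi)].\tag{1}$$

Here $\mathcal P$ is the ∞-Wasserstein ball of radius $\theta$ around the empirical distribution of the samples $\zeta^1,\dots,\zeta^N\in\mathbb R^m$. Its members are obtained by moving each unit of empirical mass by at most $\theta$ in a reference norm $\|\cdot\|$. The recourse function is

$$Z(x,\xi)=\min_y\{A_0(\xi)y:\ A_i(\xi)y\le0\ \ \forall i\in[\ell],\ \ y\in Y(x)\},\qquad Y(x)=\{y:Wy\ge h(x)\},\tag{2}$$

where $h$ is affine and an infeasible problem has value $+\infty$. The matrix $A(\xi)$ has rows $A_0(\xi),\dots,A_\ell(\xi)$ and satisfies

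$$A(\xi)y=\bar Ay+\sum_{k\in[m]}\xi_kD^kv.$$

Throughout, $v$ denotes the first $b$ coordinates of $y$, namely those with random coefficients. The constraints in $Y(x)$ may fix a coordinate of $v$ to $1$ or to a first-stage variable. Hence the costs, right-hand sides, technology matrix and recourse matrix may all be random. The data are rational, and we make three assumptions.

- (Bounded Recourse) $Y(x)$ is a nonempty polytope for each $x\in\mathcal X$.
- (Continuous Support) The support is $\mathbb R^m$.
- (Semialgebraic Distance) The unit ball of $\|\cdot\|$ is semialgebraic over $\mathbb Q$. Examples are rational polyhedral norms and $L_p$ norms with $p$ rational or infinite.

Define the set of perturbations and its support function on rank-one matrices by

$$U=\Big\{\sum_k\xi_kD^k:\|\xi\|\le1\Big\},\qquad \sigma(\pi,v)=\max_{\Delta\in U}\pi^\top\Delta v=\big\|(\pi^\top D^kv)_{k\in[m]}\big\|_*.\tag{3}$$

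Let $V\subseteq\mathbb R^b$ be a nonempty rational polyhedron that contains $v$ whenever $x\in\mathcal X$ and $y\in Y(x)$. It records restrictions such as $v\ge0$ or $v_1=1$. We call $(U,V)$ the *uncertainty structure*. An *instance* with this structure may have any number of deterministic variables, deterministic constraints and samples. We ask which structures make every instance tractable.

### 1.2. Related Literature

Three lines of work are close to this question.

(i) *Wasserstein two-stage programs.* Mohajerin Esfahani and Kuhn (2018) and Hanasusanto and Kuhn (2018) derived reformulations for Wasserstein balls of finite order. Bertsimas et al. (2022) studied approximations for order ∞. For fixed recourse and continuous support, Xie (2019, Theorems 1–3) obtained exact reformulations in three cases:

- the $L_\infty$ distance with a sign-definite technology matrix;
- objective uncertainty alone;
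- constraint uncertainty alone with the $L_1$ distance.

He proved NP-hardness for $p>1$ using one family of technology matrices of growing dimension. His results leave open joint uncertainty under $L_1$, other norms, and random recourse. For random recourse, Fan and Hanasusanto (2024) developed decision-rule approximations.

(ii) *Linear programs with uncertain matrices.* Static decisions are optimal when the rows vary independently (Ben-Tal et al. 2004). For packing constraints, Bertsimas et al. (2015) related the optimality of static decisions to the convexity of a transformed uncertainty set. In interval linear programming, the worst-case value is found by enumerating sign patterns of the multipliers (Rohn 2006). Our condition extends both row independence and sign enumeration. It is also known that the nearest infeasible conic system is reached by a rank-one perturbation (Peña 2000), and that for suitable polyhedral norms its distance can be computed by linearly many linear programs (Ordóñez and Freund 2003). The rank-one case of Theorem 3 is a counterpart of these facts for DRTSP.

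(iii) *Hardness with few nonlinear terms.* Pardalos and Vavasis (1991) and Matsui (1996) showed that one nonconvex quadratic term makes linear programming NP-hard. Lemma 3 uses Matsui's encoding of a binary vector by one number. Using Matsui's result, Boveroux et al. (2026) proved that the worst-case value problem for a linear program with one matrix parameter is NP-complete, and gave three tractable cases.

These works exhibit particular easy or hard structures. We are not aware of an earlier criterion that decides the question for every structure, or of an exact polynomial-size reformulation of DRTSP with a fully random recourse matrix under the $L_1$ distance.

### 1.3. Contributions

Under the three assumptions above, we prove the following.

(i) Call $(U,V)$ piecewise rectangular if $\mathbb R_+^{\ell+1}$ splits into finitely many polyhedral cones, *independent of $v$*, on which $\sigma(\cdot,v)$ is linear. Every fixed structure of this kind is tractable. For every other fixed structure, evaluating $\mathcal Z(x)$ is NP-hard and no polynomial-size semidefinite reformulation exists (Theorems 1 and 2).

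(ii) In Xie's model, joint objective and constraint uncertainty is NP-hard for every rational $p<\infty$, including $p=1$. One random cost and one random right-hand side suffice (Corollary 1).

(iii) For weighted entrywise $L_p$ distances, we list all tractable cases. Their reformulations remain of polynomial size when the number of random coefficients grows. For $p=1$, the condition is that the weight matrix has rank at most one (Theorems 3 and 4).

(iv) For each remaining weight matrix, we determine, up to a constant factor, the exponent of $1/\epsilon$ in the size of the best approximate linear reformulation (Proposition 3 and Theorem 4).

Section 2 collects the tools. Section 3 treats general reference distances, and Section 4 treats entrywise ones. Section 5 summarizes the results, Section 6 illustrates them, and Section 7 concludes.

*Notation:* We write $[n]=\{1,\dots,n\}$, $e$ for the all-one vector, $e_i$ for a unit vector, $\|\cdot\|_*$ for the dual norm, and $p^*$ for the exponent conjugate to $p$. Multipliers $\pi\in\mathbb R^{\ell+1}$ are indexed from $0$. We write $\mathcal Z^\theta$ when the radius matters. A null set is a set of Lebesgue measure zero.

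## 2. Preliminaries

To *evaluate* $\mathcal Z(x)$ means to compute it within $2^{-t}$, for $t$ given in unary, or to report that it is infinite.

An *$\epsilon$-reformulation* is a system of constraints in $(x,\eta)$ and auxiliary variables whose projection $E$ satisfies

$$\mathcal Z^{(1+\epsilon)\theta}(x)\le\eta\ \Longrightarrow\ (x,\eta)\in E\ \Longrightarrow\ \mathcal Z^\theta(x)\le\eta\qquad\forall x\in\mathcal X.$$

It is *exact* if $\epsilon=0$. Its size is the number of inequalities if it is linear, and the order of the matrix inequality if it is semidefinite.

We use the following known results.

**Property 1.**

(i) (Minimax; Sion 1958) A continuous convex-concave function on a product of nonempty compact convex sets has equal min-max and max-min values. In particular, finitely many continuous convex inequalities $f_k(y)\le0$ have a solution in a nonempty polytope $Y$ if and only if $\min_{y\in Y}\sum_k\mu_kf_k(y)\le0$ for all $\mu\ge0$.

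(ii) (Semialgebraic Sets; Bochnak et al. 1998, Basu et al. 2006) Sets defined by first-order formulas over the reals are semialgebraic and have finitely many connected components. A null semialgebraic set has null closure. The critical values of a $C^1$ semialgebraic map form a null set. A univariate semialgebraic function is $C^3$ outside a finite set.

For a fixed function that is semialgebraic over $\mathbb Q$, the value at a rational point of encoding length $L$ is algebraic and can be approximated in polynomial time. This value is either zero or at least $2^{-O(L)}$ in absolute value.

(iii) (Projection Formula; Bolte et al. 2007, Corollary 9) For a Lipschitz semialgebraic function on $\mathbb R^n$, there is a finite partition of $\mathbb R^n$ into semialgebraic $C^1$ manifolds with the following property. At a point $z$ of a manifold $M$ in the partition, all Clarke subgradients have the same projection onto the tangent space $T_zM$.

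(iv) (Factorization; Yannakakis 1991, Gouveia et al. 2013) Take finitely many points of a set $E$ and finitely many affine inequalities valid on $E$. If $E$ is the projection of a linear (semidefinite) system of size $s$, then the matrix of slacks has nonnegative (positive semidefinite) rank at most $s+1$.

(v) (Nonnegative Rank; Braun et al. 2015) The matrix with entries $1+(1-a^\top\beta)^2$, for $a,\beta\in\{0,1\}^d$, has nonnegative rank $2^{\Omega(d)}$.

(vi) (Positive Semidefinite Rank; Grigoriev 2001, Lee et al. 2015, Theorems 1.8 and 1.12) For odd $\kappa$, the function $f_\kappa(\beta)=(e^\top\beta-\kappa/2)^2-1/4$ on $\{0,1\}^\kappa$ has sum-of-squares degree at least $\kappa+1$. Let $f\ge0$ be any fixed function on $\{0,1\}^\kappa$ with this property. Then the matrix with entries $f(\beta_I)$, indexed by $\kappa$-subsets $I\subseteq[d]$ and $\beta\in\{0,1\}^d$, has positive semidefinite rank $\Omega((d/\log d)^{(\kappa-1)/4})$.

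The first lemma shows that $U$ matters only through $\sigma$. Put

$$Z_j(x)=\sup_{\|\xi-\zeta^j\|\le\theta}Z(x,\xi),\qquad L_j(\pi,y)=\pi^\top A(\zeta^j)y+\theta\sigma(\pi,v).$$

**Lemma 1.** *We have $\mathcal Z(x)=\frac1N\sum_{j\in[N]}Z_j(x)$. For $\eta\in\mathbb R$,*

$$Z_j(x)\le\eta\iff\min_{y\in Y(x)}L_j(\pi,y)\le\pi_0\eta\quad\forall\pi\in\mathbb R_+^{\ell+1}.\tag{4}$$

*Proof.* The first identity is standard (see the proof of Lemma 1 in Xie 2019). It holds because $\mathcal P$ consists of the averages of $N$ distributions, the $j$th supported on the ball around $\zeta^j$.

By Property 1(i), $Z(x,\xi)\le\eta$ if and only if $\min_{y\in Y(x)}\pi^\top A(\xi)y\le\pi_0\eta$ for all $\pi\ge0$. Hence $Z_j(x)\le\eta$ if and only if

$$\max_{\Delta\in U}\min_{y\in Y(x)}\{\pi^\top A(\zeta^j)y+\theta\pi^\top\Delta v\}\le\pi_0\eta\quad\forall\pi\ge0.$$

Exchanging the maximum and the minimum gives (4). ∎

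## 3. General Reference Distance: Tractable Reformulations and Complexity Analysis

We first derive a reformulation under a geometric condition, and then prove that the condition cannot be weakened.

### 3.1. Tractable Reformulation: Piecewise Rectangular Structures

**Definition 1.** The structure $(U,V)$ is *piecewise rectangular* if $\mathbb R_+^{\ell+1}$ is a union of finitely many polyhedral cones $C_1,\dots,C_K$ such that $\sigma(\cdot,v)$ is linear on each $C_k$ for every $v\in V$.

If the rows of $\Delta\in U$ vary independently, then $\sigma(\pi,v)=\sum_i\pi_i\sigma(e_i,v)$ and one cone suffices. This explains the name.

**Theorem 1.** *Suppose that $(U,V)$ is piecewise rectangular, and let $R_k$ be a finite set of generators of $C_k$. Then $Z_j(x)\le\eta$ if and only if, for each $k\in[K]$, some $y\in Y(x)$ satisfies*

$$\rho^\top A(\zeta^j)y+\theta\sigma(\rho,v)\le\rho_0\eta\qquad\forall\rho\in R_k.\tag{5}$$

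*Proof.* Let $\pi=\sum_{\rho\in R_k}\mu_\rho\rho$ with $\mu\ge0$. Linearity on $C_k$ gives

$$L_j(\pi,y)-\pi_0\eta=\sum_{\rho\in R_k}\mu_\rho\,[L_j(\rho,y)-\rho_0\eta]\qquad\forall y\in Y(x).$$

Each bracket is convex in $y$. By Property 1(i), the inequality in (4) holds for all $\pi\in C_k$ exactly when (5) is solvable. The cones cover the orthant, so the claim follows. ∎

Two remarks are in order.

(i) For fixed $x$, the three cases of Xie (2019) are piecewise rectangular. The first two need one cone, and the third needs at most two cones per random parameter.

(ii) The function $Z(x,\cdot)$ need not be convex, and the worst case need not be an extreme point of $U$ (see Section 6). Theorem 1 partitions the multipliers instead of enumerating scenarios.

**Proposition 1.** *If $(U,V)$ is piecewise rectangular, then DRTSP (1) is equivalent to*

$$\begin{aligned}\min_{x,\eta,y}\quad&c^\top x+\frac1N\sum_{j\in[N]}\eta_j\\ \text{s.t.}\quad&\rho^\top A(\zeta^j)y^{jk}+\theta\sigma(\rho,v^{jk})\le\rho_0\eta_j&&\forall j\in[N],\ k\in[K],\ \rho\in R_k,\\&x\in\mathcal X,\quad Wy^{jk}\ge h(x)&&\forall j\in[N],\ k\in[K].\end{aligned}\tag{6}$$

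*For each fixed structure of this kind, $\mathcal Z(x)$ can be evaluated in polynomial time.*

*Proof.* Formulation (6) follows from Lemma 1 and Theorem 1.

For given $K$ and given numbers of generators, Definition 1 is a first-order condition over $\mathbb Q$ on the generators. We may therefore take them to be algebraic. Then

$$S_k=\{(z,v'):\rho^\top z+\sigma(\rho,v')\le0\ \ \forall\rho\in R_k\}$$

is a fixed nonempty closed convex set, semialgebraic over $\mathbb Q$. System (5) is solvable if and only if $S_k$ meets the image $P$ of $Y(x)$ under $y\mapsto(A(\zeta^j)y-\eta e_0,\theta v)$.

By Carathéodory's theorem, the distance from $P$ to $S_k$ is attained in the convex hull of $\ell+b+2$ vertices of $P$. It is thus the value of a fixed semialgebraic function at a rational point of polynomial encoding length. By Property 1(ii), it is zero or at least $2^{-\mathrm{poly}}$.

The distance from a point to $S_k$ is a convex function that can be approximated in polynomial time. The ellipsoid method, applied in the affine hull of $Y(x)$, minimizes it to accuracy $2^{-\mathrm{poly}}$ in polynomial time (Grötschel et al. 1988, Theorem 4.3.13). Hence we can decide whether $Z_j(x)\le\eta$. A finite value of $Z_j(x)$ has absolute value at most $2^{\mathrm{poly}}$, so bisection completes the evaluation. ∎

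### 3.2. Complexity Analysis

The following dichotomy is the main result of the paper.

**Theorem 2.** *Fix an uncertainty structure $(U,V)$.*

*(i) If it is piecewise rectangular, then $\mathcal Z(x)$ can be evaluated in polynomial time. If moreover $U$ is a polytope (semidefinite representable), then every instance has an exact linear (semidefinite) reformulation of polynomial size.*

*(ii) Otherwise, evaluating $\mathcal Z(x)$ is NP-hard, and there are instances whose exact semidefinite reformulations all have superpolynomial size. Both statements hold with $N=1$, $\theta=1$, and a second-stage problem that is feasible on the whole ball.*

Part (i) follows from Proposition 1, because the support function of a polytope (semidefinite representable set) is linear (semidefinite) representable.

For part (ii), we look for curvature. The function $\sigma$ need not display any, since it is piecewise linear in each argument when $U$ is a polytope. We therefore pass to a partial conjugate. For a nonempty rational polytope $V'\subseteq V$, let

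$$\Phi(\lambda,w)=\min_{v\in V'}\{\sigma((1,\lambda),v)-w^\top v\},\qquad(\lambda,w)\in\mathbb R^\ell\times\mathbb R^b.\tag{7}$$

**Definition 2.** The structure *has $k$ convex directions* if, for some $V'$ and some rational affine map $t\in\mathbb R^k\mapsto(\lambda(t),w(t))$ with $\lambda(0)>0$, the function $\phi(t)=\Phi(\lambda(t),w(t))$ is $C^3$ near $0$ and has a positive definite Hessian at $0$.

**Lemma 2.** *A structure with no convex direction is piecewise rectangular.*

*Proof.* The case $\ell=0$ is immediate, so let $\ell\ge1$. Fix an integer $R$ such that $V'=V\cap[-R,R]^b$ is nonempty. The function $\Phi$ is Lipschitz, semialgebraic, and concave in $w$. Convex conjugacy gives

$$\sigma((1,\lambda),v)=\sup_w\{\Phi(\lambda,w)+w^\top v\}\qquad\forall v\in V'.\tag{8}$$

*Step 1: For almost every $\lambda$, all kinks of $\Phi$ are concave.* Take the partition of Property 1(iii). Let $B_R$ be the union, over its manifolds $M$, of the critical values of the projection $(\lambda,w)\in M\mapsto\lambda$. By Property 1(ii), $\operatorname{cl}B_R$ is null.

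Let $z=(\lambda,w)\in M$ with $\lambda\notin B_R$. Then $T_zM$ projects onto $\mathbb R^\ell$. Every direction can therefore be written as $u=\tau+u'$, where $\tau\in T_zM$ and $u'$ changes only $w$. By Lebourg's mean value theorem (Clarke 1983),

$$\Phi(z+tu)-\Phi(z+tu')=t\,g_t^\top\tau,$$

where $g_t$ is a Clarke subgradient at a point that tends to $z$ as $t\to0$.

The vectors $g_t$ are bounded, and their cluster points are Clarke subgradients at $z$. All of these have the same inner product with $\tau$. Hence $g_t^\top\tau$ has one limit as $t\to0$ from either side. Adding the identities for $t$ and $-t$ gives, as $t\downarrow0$,

$$\Phi(z+tu)+\Phi(z-tu)-2\Phi(z)=\Phi(z+tu')+\Phi(z-tu')-2\Phi(z)+o(t)\le o(t).\tag{9}$$

The last inequality is concavity in $w$.

*Step 2: Local linearity.* Let $O$ be an open ball in $\{\lambda>0\}\setminus\operatorname{cl}B_R$. Restrict $\Phi$ to a segment in $O\times\mathbb R^b$ with rational endpoints. The restriction is $C^3$ outside finitely many points. On each smooth piece its second derivative is nonpositive, since otherwise a rational point of the piece would give a convex direction. By (9), the slope does not increase at the remaining points. The restriction is therefore concave.

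By continuity, $\Phi$ is concave on $O\times\mathbb R^b$. By (8), $\sigma((1,\cdot),v)$ is concave on $O$ for each $v\in V'$. It is also convex, so it is affine on $O$.

*Step 3: Finitely many pieces.* Let $B$ be the set of $\lambda>0$ for which some $\sigma((1,\cdot),v)$, $v\in V$, is not affine on any neighborhood of $\lambda$. This set is semialgebraic. By Step 2 it lies in the countable union $\bigcup_R\operatorname{cl}B_R$. Hence $B$ and its closure are null.

The set $\{\lambda>0\}\setminus\operatorname{cl}B$ has finitely many components. On each of them,

$$\sigma((1,\lambda),v)=g(v)^\top(1,\lambda)\qquad\forall v\in V$$

for some map $g:V\to\mathbb R^{\ell+1}$. Let $g^1,\dots,g^K$ be the distinct maps that occur. Let $O_k$ be the set of positive multiples of the points $(1,\lambda)$ in the components with map $g^k$. The sets $O_k$ are open, and their union is dense in $\mathbb R_+^{\ell+1}$. By convexity and homogeneity, $\sigma(\pi,v)\ge g^k(v)^\top\pi$ for all $\pi\ge0$, with equality on $O_k$.

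For each pair $k\ne l$, choose $v_{kl}\in V$ with $g^k(v_{kl})\ne g^l(v_{kl})$, and put

$$C_k=\{\pi\ge0:(g^k(v_{kl})-g^l(v_{kl}))^\top\pi\ge0\ \ \forall l\ne k\}.$$

Each $C_k$ is closed and contains $O_k$, so these cones cover the orthant. The interior of $C_k$ misses $O_l$ for every $l\ne k$. Thus $O_k$ is dense in $C_k$, and $\sigma(\pi,v)=g^k(v)^\top\pi$ throughout $C_k$. ∎

Next we show that convex directions can simulate binary quadratic programming. For $x\in[-1,1]^{d\times d}$, define

$$\Gamma(x)=\max_{\beta\in\{0,1\}^d}\beta^\top x\beta.$$

**Lemma 3.** *Fix a structure with $k\ge1$ convex directions. For every sufficiently large $n$, with $d=kn$, one can construct in time polynomial in $n$ a number $\Lambda>0$ and an instance with $N=1$ and $\mathcal X=[-1,1]^{d\times d}$ such that*

$$|\Lambda\mathcal Z^\theta(x)-\Gamma(x)|\le1/d\qquad\forall x\in\mathcal X,\ \theta\in[1,1+2^{-15n}].\tag{10}$$

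*Proof.* Constants in $O(\cdot)$ depend only on the structure and on the data of Definition 2.

*Step 1: A penalty for fractional points.* Let $P$ be the polytope of symmetric $d\times d$ matrices $u$, with diagonal entries $u_i\in[0,1]$, such that

$$\max\{0,u_i+u_l-1\}\le u_{il}\le\min\{u_i,u_l\}\qquad\forall i\ne l.$$

It contains $\beta\beta^\top$ for every binary $\beta$. Put $F(u)=\sum_iu_i(1-u_i)$.

Round the diagonal of $u$ to a nearest binary vector $\beta$. Then $|u_i-\beta_i|\le2u_i(1-u_i)$ and $|u_{il}-\beta_i\beta_l|\le|u_i-\beta_i|+|u_l-\beta_l|$. Hence

$$\langle x,u\rangle\le\Gamma(x)+4d\,F(u)\qquad\forall x\in\mathcal X,\ u\in P.\tag{11}$$

Let $u^1,\dots,u^k$ be the diagonal $n\times n$ blocks of $u$. Following Matsui (1996), define the linear functions

$$S_a(u)=\sum_{i\in[n]}5^{-i}u_i^a,\qquad Q_a(u)=\sum_{i,l\in[n]}5^{-i-l}u_{il}^a\qquad\forall a\in[k].$$

The lower bound on $u_{il}$ gives $u_{il}\ge u_i(u_i+u_l-1)$, that is, $u_{il}-u_iu_l\ge-u_i(1-u_i)$. Apply this for $i<l$ within each block, and use $2\sum_{l>i}5^{i-l}\le\frac12$. We obtain

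$$G(u):=\sum_{a\in[k]}\big(Q_a(u)-S_a(u)^2\big)\ge\tfrac12\,25^{-n}F(u),\qquad G(\beta\beta^\top)=0.\tag{12}$$

*Step 2: Producing the penalty from $\phi$.* Let $g$ and $H$ be the gradient and Hessian of $\phi$ at $0$. The entries of $\phi(0)$, $g$ and $(H/2)^{-1/2}$ are fixed algebraic numbers. Set $\delta=32^{-n}$, and compute rational approximations $\hat\phi$, $\hat g$ and $J$ of these three objects within $\delta^3$. With $S=(S_1,\dots,S_k)$, define the affine functions

$$t(u)=\delta JS(u),\qquad\chi(u)=\hat\phi+\hat g^\top t(u)+\delta^2\sum_aQ_a(u).$$

Let $\phi_\theta$ be defined like $\phi$, with $\theta\sigma$ in place of $\sigma$. For $\theta\in[1,1+\delta^3]$, we have $\phi_\theta=\phi+O(\delta^3)$ near $0$. Taylor's theorem gives, uniformly on $P$,

$$\phi_\theta(t(u))-\chi(u)=-\delta^2G(u)+O(\delta^3).$$

Set $\Lambda=8d\,25^n\delta^{-2}$. For large $n$, the error $\Lambda\cdot O(\delta^3)=O(d(25/32)^n)$ is at most $1/d$. By (12), $\Lambda\delta^2G(u)\ge4dF(u)$. Together with (11) and $G(\beta\beta^\top)=0$, this gives

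$$\Big|\max_{u\in P}\big\{\langle x,u\rangle+\Lambda[\phi_\theta(t(u))-\chi(u)]\big\}-\Gamma(x)\Big|\le1/d.\tag{13}$$

*Step 3: The instance.* Write $\lambda_u=\lambda(t(u))$ and $w_u=w(t(u))$. For large $n$, $\lambda_u>0$ on $P$. Take $\zeta^1=0$, put $\Delta=\sum_l\xi_lD^l$, and consider the second-stage problem

$$\begin{aligned}\min_{v\in V',\,z}\quad&z_0+\Delta_0v\\\text{s.t.}\quad&\Delta_iv-z_i\le0\quad\forall i\in[\ell],\\&z_0\ge\max_{u\in P}\Big\{\langle x,u\rangle/\Lambda-\chi(u)+\sum_{i\in[\ell]}(\lambda_u)_iz_i-w_u^\top v\Big\}.\end{aligned}$$

The maximand is affine in $u$, with coefficients affine in $(x,v,z)$. Linear programming duality replaces the last constraint by polynomially many deterministic linear constraints, in which $x$ appears only on the right-hand side.

Bound $|z_1|,\dots,|z_\ell|$ by a constant that exceeds every $|\Delta_iv|$ on $2U\times V'$. Cramer's rule then gives bounds of polynomial encoding length on an optimal basic dual solution and on $z_0$. Adding these bounds makes $Y(x)$ a nonempty polytope. For $\Delta\in2U$, the problem stays feasible and keeps its value.

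Since $\lambda_u\ge0$, it is optimal to take $z_i=\Delta_iv$ for $i\in[\ell]$. By Property 1(i),

$$Z(x,\xi)=\max_{u\in P}\min_{v\in V'}\{\langle x,u\rangle/\Lambda-\chi(u)+(1,\lambda_u)^\top\Delta v-w_u^\top v\}.$$

Now maximize over $\Delta\in\theta U$. For fixed $u$, exchange this maximum with the minimum over $v$. The result is

$$\mathcal Z^\theta(x)=\max_{u\in P}\{\langle x,u\rangle/\Lambda-\chi(u)+\phi_\theta(t(u))\},$$

so (13) gives (10). ∎

**Proposition 2.** *Fix a structure with $k\ge1$ convex directions, and consider the instances of Lemma 3 with $\theta=1$.*

*(i) Evaluating $\mathcal Z(x)$ is NP-hard.*

*(ii) Exact semidefinite reformulations have size superpolynomial in $n$.*

*(iii) For $\epsilon=2^{-15n}$ and large $n$, every linear $\epsilon$-reformulation has size at least $\epsilon^{-\gamma k}$, where $\gamma>0$ is an absolute constant.*

*Proof.* (i) Let $x$ be the identity matrix minus the adjacency matrix of a graph, padded with zeros if necessary. Then $\Gamma(x)$ is the stability number of the graph. By (10), it is recovered from polynomially many bits of $\mathcal Z(x)$.

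For (ii) and (iii), add the $2d^2$ inequalities of $\mathcal X$ to the reformulation and multiply $\eta$ by $\Lambda$. By (10), the resulting set $E'$ contains every $(x,\eta)$ with $x\in\mathcal X$ and $\eta\ge\Gamma(x)+1/d$. It also satisfies

$$\eta-\beta^\top x\beta+1/d\ge0\qquad\forall\beta\in\{0,1\}^d.\tag{14}$$

(ii) Fix an odd $\kappa$. Sums of squares of a given degree on $\{0,1\}^\kappa$ form a closed cone. Hence $f_\kappa+\nu$ has sum-of-squares degree at least $\kappa+1$ for some $\nu>0$.

For a $\kappa$-subset $I\subseteq[d]$ with indicator vector $a$, put $x^I=\operatorname{Diag}(a)-aa^\top/\kappa\in\mathcal X$. Then $\beta^\top x^I\beta=\Gamma(x^I)-f_\kappa(\beta_I)/\kappa$. For $d\ge2\kappa/\nu$, the point $(x^I,\Gamma(x^I)+\nu/\kappa-1/d)$ lies in $E'$. Its slack in (14) is $(f_\kappa(\beta_I)+\nu)/\kappa$.

By Property 1(iv) and (vi), the system defining $E'$ has size $\Omega((d/\log d)^{(\kappa-1)/4})$. Since $\kappa$ is arbitrary, the size is superpolynomial.

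(iii) For $a\in\{0,1\}^d$, put $x^a=2\operatorname{Diag}(a)-aa^\top\in\mathcal X$. Then $\beta^\top x^a\beta=1-(1-a^\top\beta)^2\le1$, so $(x^a,2-1/d)\in E'$. Its slack in (14) is $1+(1-a^\top\beta)^2$. By Property 1(iv) and (v), the size is $2^{\Omega(kn)}$. ∎

*Proof of Theorem 2(ii).* By Lemma 2, a structure that is not piecewise rectangular has a convex direction. Apply Proposition 2. ∎

We add three remarks on Theorem 2.

(i) The criterion is decidable. By Step 3 of Lemma 2, it holds exactly when the semialgebraic set $B$ has empty interior.

(ii) The proofs do not use the symmetry of $U$. With $N=1$, they give the same dichotomy for two-stage robust linear programs over any fixed nonempty compact convex set that is semialgebraic over $\mathbb Q$.

(iii) The theorem fixes the structure. A family of structures is hard as soon as one member fails the criterion. If every member satisfies it, then the size of (6) depends on how the cones grow along the family.

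### 3.3. Consequences for $L_p$ Reference Distances

**Corollary 1.** *Let the reference norm be $\|\cdot\|_p$, with $p$ rational or infinite.*

*(i) For $p=\infty$ and $V=\mathbb R^b$, the structure is piecewise rectangular if and only if each $D^k$ has rank at most one.*

*(ii) For $1<p<\infty$ and $V=\mathbb R^b$, it is piecewise rectangular if and only if all columns of $D^1,\dots,D^m$ are multiples of one vector.*

*(iii) Consider Xie's model, with cost $(Q\xi_q+q)^\top y$ and constraints $T\xi_T+Wy\ge h(x)$. For every $p<\infty$ and all fixed nonzero $Q$ and $T$, evaluating $\mathcal Z(x)$ is NP-hard when deterministic variables and constraints may be added.*

*Proof.* (i) Here $\sigma(\pi,v)=\sum_k|\pi^\top D^kv|$. If $D^k=u_kw_k^\top$ for all $k$, the hyperplanes $u_k^\top\pi=0$ provide the cones. Suppose some $D^k$ has rank at least two. For every $\pi>0$, there is then a $v$ with $D^kv\ne0$ and $\pi^\top D^kv=0$. All summands are convex, so $\sigma(\cdot,v)$ is not linear near $\pi$.

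(ii) If $D^k=uw_k^\top$ for all $k$, the hyperplane $u^\top\pi=0$ provides the cones. Conversely, write $\sigma(\pi,v)=\|M(v)^\top\pi\|_{p^*}$ with $M(v)=[D^1v,\dots,D^mv]$. Since the norm is strictly convex, linearity on an open set forces $\operatorname{rank}M(v)\le1$ for every $v$.

A linear space of matrices of rank at most one has a common column direction or a common row direction. The first case is the claim. In the second, all $D^k$ are multiples of one matrix, which has rank at most one by the argument in (i).

(iii) Choose $\lambda>0$ with $T^\top\lambda\ne0$. Along $\pi=(1,t\lambda)$, $t>0$,

$$\sigma=\big\|\big(\|Q^\top y\|_{p^*},\ t\|T^\top\lambda\|_{p^*}\big)\big\|_{p^*}.$$

For $p>1$ and $Q^\top y\ne0$, this is not piecewise linear in $t$. For $p=1$, it has a breakpoint that takes infinitely many positions as $y$ varies. In both cases Definition 1 fails, and Theorem 2 applies. ∎

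## 4. Entrywise Reference Distance: Tractable Reformulations and Complexity Analysis

We now give each random coefficient its own parameter. Let $\omega\in\mathbb Q_+^{(\ell+1)\times b}$ be a weight matrix, and let

$$U=\{(\omega_{is}\xi_{is})_{i,s}:\|\xi\|_p\le1\},\qquad V=\mathbb R^b.$$

A zero weight marks a deterministic coefficient. In Sections 4.1 and 4.2, the matrix $\omega$ and its dimensions are part of the input.

With $g_i(v)=\|(\omega_{is}v_s)_{s\in[b]}\|_{p^*}$, norm duality gives

$$\sigma(\pi,v)=\max\Big\{\sum_i\alpha_i\pi_ig_i(v):\alpha\ge0,\ \|\alpha\|_p\le1\Big\}\qquad\forall\pi\ge0.\tag{15}$$

The vector $\alpha$ divides the radius among the rows. For any $\alpha\ge0$, define the convex program

$$Z_j(x;\alpha)=\min_{y\in Y(x)}\big\{A_0(\zeta^j)y+\theta\alpha_0g_0(v):\ A_i(\zeta^j)y+\theta\alpha_ig_i(v)\le0\ \ \forall i\in[\ell]\big\}.\tag{16}$$

Its value is nondecreasing in $\alpha$.

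**Definition 3.** For $1<p<\infty$, the *width* $r$ is the number of nonzero rows of $\omega$. For $p=1$, say that row $i$ *leads* column $s$ at $\pi\ge0$ if $\pi_i\omega_{is}$ is positive and exceeds $\pi_{i'}\omega_{i's}$ for all $i'\ne i$. The width is then the largest number of rows that each lead some column at a common $\pi$.

For $p=1$, the width is the tropical rank of $\omega$ in max-times arithmetic (see Develin et al. 2005). We need only the fact that

$$r\le1\iff\operatorname{rank}\omega\le1\qquad(p=1).\tag{17}$$

Indeed, if the rank is at most one, then all nonzero columns have the same maximizing rows. Otherwise $\omega_{is}\omega_{i's'}>\omega_{is'}\omega_{i's}$ for some indices. A suitable $\pi$ supported on $\{i,i'\}$ then makes $i$ lead $s$ and $i'$ lead $s'$.

### 4.1. Tractable Reformulation I: Exact Formulations

The width bounds the number of rows that a worst case has to perturb.

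**Theorem 3.** *If $p=\infty$, then $Z_j(x)=Z_j(x;e)$. If $p<\infty$, then*

$$Z_j(x)=\sup\{Z_j(x;\alpha):\alpha\ge0,\ \|\alpha\|_p\le1,\ |\operatorname{supp}\alpha|\le r\}.\tag{18}$$

*In particular, if $r\le1$, then*

$$\mathcal Z(x)=\frac1N\sum_{j\in[N]}\ \max_{0\le i\le\ell}Z_j(x;e_i).\tag{19}$$

*Proof.* Let $L_j^\alpha(\pi,y)=\pi^\top A(\zeta^j)y+\theta\sum_i\alpha_i\pi_ig_i(v)$. By Property 1(i), the equivalence (4) holds with $Z_j(x;\alpha)$ and $L_j^\alpha$ in place of $Z_j(x)$ and $L_j$.

For $p=\infty$, we have $L_j=L_j^e$, which proves the first claim. For $\|\alpha\|_p\le1$, (15) gives $L_j^\alpha\le L_j$, and so $Z_j(x;\alpha)\le Z_j(x)$.

Conversely, let $Z_j(x)>\eta$. By Lemma 1, some $\pi\ge0$ satisfies $\min_yL_j(\pi,y)>\pi_0\eta$. We claim that there is a set $I$ of at most $r$ rows such that setting $\pi$ to zero outside $I$ leaves $\sigma(\pi,\cdot)$ unchanged.

For $p>1$, take the nonzero rows of $\omega$. For $p=1$,

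$$\sigma(\pi,v)=\max_s\big(|v_s|\max_i\pi_i\omega_{is}\big).\tag{20}$$

Take a minimal set $I$ of rows that attains all positive column maxima. After $\pi$ is set to zero outside $I$, each row of $I$ leads a column by minimality. Hence $|I|\le r$.

For this $\pi$, the maximum in (15) may therefore be restricted to the compact convex set of feasible $\alpha$ supported on $I$. By Property 1(i), one such $\alpha$ satisfies $\min_yL_j^\alpha(\pi,y)>\pi_0\eta$. Thus $Z_j(x;\alpha)>\eta$, which proves (18). Monotonicity in $\alpha$ gives (19). ∎

Two consequences deserve mention.

(i) For the unweighted $L_1$ distance on all coefficients, $\omega$ is the all-one matrix. Then (19) needs $\ell+1$ linear programs per sample, although there are $(\ell+1)b$ random parameters.

(ii) Making more coefficients random can make the problem easier. Let $p=1$, with unit weights on the costs and right-hand sides only. Then $\omega$ has rank two, and the problem is hard by Corollary 1(iii). Adding unit weights on the recourse matrix and on the constant term of the objective gives rank one.

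**Example 1 (Production Planning with Random Yields).** A firm opens plants $s\in[n_1]$ at costs $c_s$. It then runs plant $s$ at a level $y_s\le\bar y_sx_s$ with unit cost $q_s$. It may also buy $z_i\le\bar z_i$ units of product $i\in[\ell]$ at unit price $M$. The yields $w_{is}$ and demands $d_i$ are random, with samples $(\hat w^j,\hat d^j)$. Under the unweighted $L_1$ distance, $\omega$ has rank one. By (19), DRTSP is equivalent to

$$\begin{aligned}\min\quad&c^\top x+\frac1N\sum_{j\in[N]}\eta_j\\\text{s.t.}\quad&\eta_j\ge q^\top y^{jk}+Me^\top z^{jk}&&\forall j,k,\\&\sum_s\hat w_{is}^jy_s^{jk}+z_i^{jk}\ge\hat d_i^j+\mathbb I(i=k)\,\theta\max\{1,\|y^{jk}\|_\infty\}&&\forall i,j,k,\\&0\le y_s^{jk}\le\bar y_sx_s,\quad0\le z^{jk}\le\bar z,\quad x\in\{0,1\}^{n_1}&&\forall s,j,k,\end{aligned}$$

where $k\in[\ell]$ and $\mathbb I$ is the indicator function. Linearizing the maximum gives a mixed integer linear program. □

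### 4.2. Tractable Reformulation II: Approximate Formulations

**Proposition 3.** *Let $p<\infty$, $r\ge1$ and $\epsilon\in(0,1)$. Every instance has a convex $\epsilon$-reformulation with at most*

$$\big((\ell+1)(\lceil r/\epsilon\rceil+1)\big)^r$$

*copies of program (16) per sample. It is linear if $p=1$.*

*Proof.* Put $M=\lceil r/\epsilon\rceil$. Let $\mathcal A$ consist of the vectors with entries in $\{0,1/M,\dots,1\}$, at most $r$ nonzero entries, and $L_p$ norm at most $1+\epsilon$. Its cardinality obeys the stated bound.

Rounding up any $\alpha$ in (18) increases its norm by at most $r/M\le\epsilon$, and so gives a member of $\mathcal A$. By monotonicity, $Z_j(x)\le\max_{\alpha\in\mathcal A}Z_j(x;\alpha)$.

Program (16) depends on $\theta$ and $\alpha$ only through $\theta\alpha$. By Theorem 3, this maximum is at most the value of $Z_j(x)$ at radius $(1+\epsilon)\theta$. It remains to impose $Z_j(x;\alpha)\le\eta_j$ for all $j$ and $\alpha\in\mathcal A$, together with $\frac1N\sum_j\eta_j\le\eta$. ∎

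For $1<p<\infty$, the reformulation can also be made linear. Write each $g_i$ as a nested composition of at most $b$ planar norms. Approximate each from above, within a factor $1+\epsilon/b$, by a sign-invariant polygonal norm with $O(b/\epsilon)$ sides. This increases the radius by at most a further factor $\exp(\epsilon)$. For fixed $\omega$, the size is $O(\epsilon^{-(r+1)})$ times a polynomial in the input size.

### 4.3. Complexity Analysis

The next theorem shows that Theorem 3 lists all exactly tractable cases, and that the exponent in Proposition 3 has the right order for every weight matrix.

**Theorem 4.** *Fix a rational $p\in[1,\infty)$ and a weight matrix $\omega$ of width $r\ge2$.*

*(i) Evaluating $\mathcal Z(x)$ is NP-hard, and there are instances whose exact semidefinite reformulations all have superpolynomial size.*

*(ii) For a sequence $\epsilon\to0$, there are instances of encoding length polynomial in $\log(1/\epsilon)$ whose linear $\epsilon$-reformulations all have size at least $\epsilon^{-\gamma(r-1)}$. Here $\gamma>0$ is an absolute constant.*

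*Proof.* By Proposition 2, it suffices to exhibit $r-1$ convex directions.

*Case $1<p<\infty$.* Take $V'=\{e\}$ and $w=0$. Then $\Phi$ is the $L_{p^*}$ norm of the vector $(g_i(e)\pi_i)$, indexed by the $r$ nonzero rows of $\omega$. At a positive vector, this norm is smooth, and its Hessian is positive semidefinite with kernel spanned by that vector. Start at $\pi=e$ and vary $r-1$ of these coordinates, none of them $\pi_0$. One coordinate stays fixed, so the restricted Hessian is positive definite.

*Case $p=1$.* Choose $\bar\pi$ at which distinct rows $i_1,\dots,i_r$ lead columns $s_1,\dots,s_r$. These columns are distinct. Leading is an open condition and is invariant under scaling, so we may take $\bar\pi$ positive and rational with $\bar\pi_0=1$. If row $0$ is among the chosen rows, label it $i_r$. For $a<r$, set $\pi_{i_a}=\bar\pi_{i_a}(1+t_a)$, and keep the other coordinates fixed.

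Write $z_a=\bar\pi_{i_a}\omega_{i_as_a}v_{s_a}$. Define $V'$ by $z_r=1$, by $0\le z_a\le2$ for $a<r$, and by $v_s=0$ for all other columns. Choose the affine map $w(t)$ so that

$$w(t)^\top v=\frac1{2r}\sum_{a<r}(1+2t_a)z_a.$$

For small $t$, (20) gives $\sigma=\max\{1,\max_{a<r}(1+t_a)z_a\}$ on $V'$. In particular, $\sigma\ge1$ and $z_a\le\sigma/(1+t_a)$. Therefore

$$\sigma-w(t)^\top v\ \ge\ \sigma\Big(1-\frac1{2r}\sum_{a<r}\frac{1+2t_a}{1+t_a}\Big)\ \ge\ 1-\frac1{2r}\sum_{a<r}\frac{1+2t_a}{1+t_a},$$

because the bracket is positive. Equality holds at $z_a=1/(1+t_a)$. Hence

$$\phi(t)=1-\frac1{2r}\sum_{a<r}\Big(2-\frac1{1+t_a}\Big).$$

Its Hessian at $0$ is $1/r$ times the identity matrix of order $r-1$. ∎

The reductions use numbers with polynomially many bits and very small $\epsilon$. They are therefore consistent with Proposition 3.

## 5. Summary of Main Results and Formulation Recommendations

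In each row of Table 1, the condition is necessary and sufficient. When it fails, evaluation is NP-hard and there is no polynomial-size exact semidefinite reformulation.

**Table 1.** Conditions for exact tractability. The first three rows concern a fixed structure. In the last three, the formulation has polynomial size even when $\omega$ is part of the input. All rows after the first take $V=\mathbb R^b$.

| Reference distance | Uncertainty | Condition | Formulation |
|---|---|---|---|
| Semialgebraic norm | Affine | Piecewise rectangular | (6) |
| $L_\infty$ | Affine | Each $D^k$ has rank at most one | (6) |
| $L_p$, $1<p<\infty$ | Affine | The $D^k$ share one column direction | (6) |
| $L_\infty$ | Entrywise | Always tractable | (16) with $\alpha=e$ |
| $L_p$, $1<p<\infty$ | Entrywise | At most one random row | (19) |
| $L_1$ | Entrywise | $\operatorname{rank}\omega\le1$ | (19) |

For entrywise uncertainty, the results suggest the following choices.

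**Case 1.** If all rows may deviate fully at the same time, use the $L_\infty$ distance. It needs one copy of the second stage per sample.

**Case 2.** If the rows should share a budget, use the $L_1$ distance and normalize the data by one factor per row and one per column. Normalizing each coefficient separately generally raises the rank of $\omega$ above one.

**Case 3.** If the weights are prescribed and their width is small, use Proposition 3.

## 6. Numerical Illustration

The following instances can be solved by hand. Each has $p=1$, $N=1$, $\zeta^1=0$ and $\theta=1/2$.

First, consider

$$\min\{y_1+y_2:(1+\xi_1)y_1+(1+\xi_2)y_2\ge1,\ 0\le y\le2e\}.$$

The largest value at a vertex of the ball is $1$. Formula (19) replaces the constraint by $y_1+y_2-\frac12\|y\|_\infty\ge1$ and returns the true worst case $4/3$, attained at $\xi=(-\frac14,-\frac14)$. Vertex enumeration is thus incorrect under random recourse.

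Second, consider

$$\min\{(1+\xi_1)y:y\ge1+\xi_2,\ 0\le y\le3\},$$

whose weight matrix has rank two. Perturbing one row gives at most $3/2$. The true worst case is $25/16$, and it splits the radius equally between the two rows.

Finally, change this instance to

$$\min\{(1+\xi_1)y+\xi_3:(1+\xi_4)y\ge1+\xi_2,\ 0\le y\le3\}.$$

The weight matrix now has rank one. The two programs in (19) have values $3/2$ and $2$, so the worst case is $2$.

## 7. Conclusion

For DRTSP with bounded linear recourse, unrestricted support and a fixed semialgebraic uncertainty structure, piecewise rectangularity separates the tractable models from the NP-hard ones. For entrywise distances, it yields exact polynomial-size reformulations with random recourse, and the width of the weight matrix governs the cost of approximation in the remaining cases. The proofs rely on the convexity of the perturbation set. Finding an equally explicit criterion for mixed binary and continuous parameters is a natural next step.
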